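\documentclass{amsart}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\xrs}{x_{\mathrm{rs}}}
\newcommand{\xnrs}{x_{\mathrm{nrs}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
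\newtheorem{assumption}{Assumption}

\begin{document}

\title[Residual connections slow rank collapse to a power law]{Residual connections provably slow rank collapse to a power law on large graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The vertex features of a deep graph neural network (GNN) tend to align with a single direction, a failure known as rank collapse. We determine its speed, for every singular value of the feature matrix, in linear residual GNNs with i.i.d.\ weights. If either the residual connection or the message passing is removed, the collapse is exponential in the depth $t$. With both present, it becomes a power law on large graphs: for Gaussian weights, the ratio of the $k$-th singular value to the first has exact order $t^{-(k-1)}$. The exponent is the same for every width, every step size, and every graph and input with a regular spectral edge, lattices and regular trees included. A polynomial lower bound survives when all but the last few layers have arbitrary weights. On a fixed finite graph we find the exact exponential rates. They are governed by the Jordan blocks of the aggregation matrix, and they can be slower than those of a network with no graph at all.
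\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A message-passing graph neural network (GNN) alternates two operations: each vertex averages the features of its neighbors, and a weight matrix mixes the feature channels \cite{KW17}. Repeating them many times degrades the features. The best known symptom is \emph{oversmoothing}, in which the vertices become indistinguishable \cite{OS20}. A more general one is \emph{rank collapse}, in which the normalized feature matrix approaches rank one \cite{RL23}. Experiments in \cite{ZDHT25} indicate that the rank tracks the loss of accuracy more closely than vertex similarity does.

Let $x(t)$ be the matrix whose columns are the vertex features in $\bR^d$ at layer $t$, and let $P$ be the aggregation matrix. Chen, Lin, Chen, Polyanskiy and Rigollet \cite{CLC25} compared the linear non-residual network
\begin{equation}\label{eq:nrs}\tag{\textsf{nrs}}
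x(t+1)=W^{(t)}x(t)P^\top
\end{equation}
with its residual counterpart
\begin{equation}\label{eq:rs}\tag{\textsf{rs}}
x(t+1)=x(t)+\alpha W^{(t)}x(t)P^\top ,
\end{equation}
where $\alpha>0$ and the weights $W^{(t)}\in\bR^{d\times d}$ are i.i.d. Under \eqref{eq:rs}, the component of the input along an eigenvector of $P$ with eigenvalue $\lambda$ is multiplied by
\begin{equation}\label{eq:Phi}
\Phi_t(\lambda)=(\Id+\alpha\lambda W^{(t-1)})\cdots(\Id+\alpha\lambda W^{(0)}).
\end{equation}
They obtained the oversmoothing rate by comparing the growth rates of these products.

That comparison treats the products one at a time. However, they are built from the same weights and act on the same space $\bR^d$, and their relative position decides how many independent features survive. This leads to our question: \emph{how fast does the $k$-th singular value of $x(t)$ decay relative to the first?}

A single product of random matrices already loses rank exponentially fast. Since aggregation only adds smoothing, one might expect a GNN to do at least as badly. This is true for \eqref{eq:nrs} and false for \eqref{eq:rs}. The residual connection steers different graph frequencies toward different directions of $\bR^d$, so the spectrum of the graph becomes a source of rank.

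\medskip
\paragraph{\textbf{Related work}}
The closest work is \cite{CLC25}, whose model we adopt. Its rates involve only the top Lyapunov exponent of \eqref{eq:Phi}, and its graph is fixed while $t\to\infty$.

For \eqref{eq:nrs}, Roth and Liebig \cite{RL23} bound the limiting rank by the multiplicity of the dominant eigenvalues of $P$. Zhang, Deidda, Higham and Tudisco \cite{ZDHT25} prove that the numerical rank tends to one, with a bound given by the spectral gap. It is also observed in \cite{RL23} that suitably chosen sums of Kronecker products can preserve rank, and that a residual layer is such a sum. On the other hand, Roth \cite{Rot24} argues through power iteration that residual connections do not prevent rank collapse. Scholkemper, Wu, Jadbabaie and Schaub \cite{SWJS25} prevent complete collapse by other means, namely a connection to the input layer or batch normalization.

Without a graph, Bednarski and Quas \cite{BQ23} compute all Lyapunov exponents of Gaussian perturbations of the identity. The recent papers \cite{HGCB26} and \cite{Eve26} study the singular values of deep Jacobians and the effect of skip connections on their rank. We know of no earlier result that gives the decay of the singular values of $x(t)$ in \eqref{eq:rs}.

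\medskip
\paragraph{\textbf{Our contribution}}
Write $r_k(x)$ for the $k$-th singular value of $x$ divided by the first. Informally, we prove the following.
\begin{itemize}
\item \emph{Large graphs.} For Gaussian weights, $r_k(x(t))$ has exact order $t^{-(k-1)}$ under \eqref{eq:rs}, for every $k\le d$, whenever the spectral measure of the input has a regular edge. On $\bZ^p$ this holds at all large depths, and on a torus of side $N$ it holds up to depth $N^2$. Removing either the residual connection or the graph makes the decay exponential.
\item \emph{Arbitrary weights.} If the spectrum of the input has no gaps, in a quantitative sense, then $r_k(x(t))$ is bounded below by a power of $t$. Here only the last $d-1$ layers need to be random.
\item \emph{Fixed graphs.} For every matrix $P$, every input and a broad class of weight distributions, we find the exponential rate of every singular value. The $j$-th Lyapunov exponent of \eqref{eq:Phi} is counted as many times as the size of the $j$-th largest Jordan block at $\lambda$.
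\end{itemize}

Two tools carry the proofs. First, a few random residual layers reproduce the leading singular values of a block Krylov matrix, with constants that do not depend on the graph (Proposition~\ref{prop:krylov}). This adapts the sketching argument of randomized linear algebra \cite{HMT11}. Second, an exact identity for a half moment compares the products \eqref{eq:Phi} at different values of $\lambda$, uniformly in $t$ (Lemma~\ref{lem:compare}). Here we borrow the use of rotation invariance from \cite{CN84}, of fractional moments from \cite{AM93}, and of subharmonicity in the parameter from \cite{CS83}.

\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:main} states the theorems and gives examples. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Main Results}\label{sec:main}

The general results are in Section~\ref{sec:rate}. Section~\ref{sec:examples} applies them to particular graphs.

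\subsection{Rank collapse rate}\label{sec:rate}

Throughout, $d\ge2$, the vertex set $V$ is finite or countable, and $P$ is a bounded real operator on $\ell^2(V)$. A feature matrix $x\in\bR^{d\times V}$ has rows $f_1,\dots,f_d\in\ell^2(V)$. The input $x(0)\neq0$ is deterministic, and $\xnrs(t)$ and $\xrs(t)$ solve \eqref{eq:nrs} and \eqref{eq:rs}. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{definition}[Relative singular values]
Let $s_1(x)\ge s_2(x)\ge\cdots$ be the square roots of the eigenvalues of $xx^*$. For $x\ne0$, set $r_k(x)=s_k(x)/s_1(x)$.
\end{definition}

The numerical rank used in \cite{ZDHT25} is $\sum_k r_k(x)^2$.

\begin{assumption}[Weight matrices]\label{asp:W}
The matrices $W^{(t)}$ are i.i.d. Their law $\bP_W$ has a bounded density on $\bR^{d\times d}$, and $\bE\|W^{(0)}\|^{p_0}<\infty$ for some $p_0>0$.
\end{assumption}

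This covers the uniform initialization used in the experiments of \cite{CLC25}. It also covers the \emph{Ginibre ensemble}, whose entries are i.i.d.\ $\mathcal N(0,\tau^2)$. The next two propositions are routine consequences of the theory of random matrix products.

\begin{proposition}\label{prop:R}
Under Assumption~\ref{asp:W}, for each $\beta\in\bC$ and $1\le j\le d$, the limit
\[
R_j(\beta)=\lim_{t\to\infty}s_j\big((\Id+\beta W^{(t-1)})\cdots(\Id+\beta W^{(0)})\big)^{1/t}
\]
exists almost surely and is a constant in $(0,\infty)$. If $\beta$ is real and nonzero, then $R_1(\beta)>\dots>R_d(\beta)$.
\end{proposition}

The constant $R_1(\beta)$ is the one called $R(\beta,\bP_W)$ in \cite{CLC25}.

\begin{proposition}[Exponential collapse of non-residual GNNs]\label{prop:nrs}
Under Assumption~\ref{asp:W}, there is $\kappa_0<1$, depending only on $\bP_W$, with the following property. For any $P$ and $x(0)$ such that $x(0)(P^\top)^t\ne0$ for all $t$, almost surely
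\[
\limsup_{t\to\infty}r_2(\xnrs(t))^{1/t}\le\kappa_0 .
\]
\end{proposition}

A residual network without message passing, that is, \eqref{eq:rs} with $P=\Id$, is an instance of \eqref{eq:nrs} with weights $\Id+\alpha W^{(t)}$. So it also collapses exponentially.

We turn to residual GNNs on undirected graphs.

\begin{assumption}[Aggregation and normalization]\label{asp:P}
The operator $P$ is symmetric, $\|P\|\le1$, and $\|x(0)\|_F=1$.
\end{assumption}

This holds for $P=D^{-1/2}AD^{-1/2}$, where $A$ and $D$ are the adjacency and degree matrices. The choice $P=D^{-1}A$ reduces to it through $x\mapsto xD^{1/2}$. That substitution changes $r_k$ by at most the square root of the ratio of the largest degree to the smallest.

For symmetric $P$, a feature matrix $x$ has a matrix-valued spectral measure $M_x$, defined by $\int q\,d(M_x)_{ij}=\langle f_i,q(P)f_j\rangle$ for polynomials $q$. Its trace $\rho_x$ has mass $\|x\|_F^2$ and records how the energy of $x$ is spread over the spectrum. We abbreviate $M=M_{x(0)}$ and $\rho=\rho_{x(0)}$.

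\begin{assumption}[Regular spectral edge up to depth $T$]\label{asp:edge}
There are $0<\eta\le\lambda_*\le1$, $\gamma>0$, $K\ge1$ and $T\in[1,\infty]$ such that $\rho$ is supported in $\cI=[-\lambda_*+\eta,\lambda_*]$ and
\[
K^{-1}h^\gamma\le\rho([\lambda_*-h,\lambda_*])\le Kh^\gamma\qquad\text{for } 1/T\le h\le1 .
\]
\end{assumption}

The gap $\eta$ at the negative end plays the role of aperiodicity. Allowing $T<\infty$ lets the assumption cover finite graphs. Our main result is the following.

\begin{theorem}[Power law for residual GNNs on large graphs]\label{thm:power}
Let the weights be i.i.d.\ Ginibre, and suppose that Assumptions~\ref{asp:P} and~\ref{asp:edge} hold. For every $\varepsilon>0$ there are $C$ and $t_0$, depending only on $\varepsilon,d,\alpha,\tau,\lambda_*,\eta,\gamma,K$, such that for each integer $t_0\le t\le T$, with probability at least $1-\varepsilon$,
\[
C^{-1}\,t^{-(k-1)}\le r_k(\xrs(t))\le C\,t^{-(k-1)},\qquad k=1,\dots,d .
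\]
\end{theorem}

In particular, the numerical rank exceeds one by an amount of exact order $t^{-2}$. The constants do not depend on the number of vertices, and the exponents depend on none of the parameters.

Here is an informal explanation of the exponents. At depth $t$ the energy lies in a spectral window of width $1/t$. Each $\Phi_t(\lambda)$ is close to rank one, and its range traces a curve as $\lambda$ crosses the window. A nondegenerate arc of length $1/t$ on the unit sphere has successive widths $1,t^{-1},t^{-2},\dots$. The same ladder appears for kernel matrices in the flat limit \cite{BU21}.

At the cost of a larger exponent, the lower bound needs very little randomness.

\begin{theorem}[Polynomial lower bound for arbitrary weights]\label{thm:floor}
Suppose that Assumption~\ref{asp:P} holds, and let $\Pi_0$ be the orthogonal projection onto the column space of $x(0)$. Suppose that $\rho$ is supported in a closed interval $\cI\subseteq[-1,1]$ of positive length, and that for some $K\ge1$ and $\gamma>0$, every interval $J\subseteq\cI$ satisfies
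\begin{equation}\label{eq:nogap}
\rho(J)\ge K^{-1}|J|^\gamma,\qquad M(J)\succeq K^{-1}\rho(J)\,\Pi_0 .
\end{equation}
Let $t\ge d$. Let $W^{(0)},\dots,W^{(t-d)}$ be arbitrary fixed matrices, and let the last $d-1$ weights satisfy Assumption~\ref{asp:W}. Then with probability at least $1-\varepsilon$,
\[
r_k(\xrs(t))\ge c\,t^{-2(k-1)-\gamma},\qquad k=1,\dots,d,
\]
where $c>0$ depends only on $\varepsilon,\alpha,\bP_W,|\cI|,\gamma,K$.
\end{theorem}

The second condition in \eqref{eq:nogap} is automatic for an input of rank one. The proof uses \eqref{eq:nogap} only for intervals whose length is a fixed multiple of $t^{-2}$, so it also applies to finite graphs with a fine enough spectrum.

Finally, we fix a graph with $n$ vertices and let $t\to\infty$. Now $P\in\bR^{n\times n}$ is arbitrary. Let $\cV\subseteq\bC^n$ be the smallest $P$-invariant subspace containing the rows of $x(0)$. For each $\lambda\in\mathrm{spec}(P)$, let $n_1(\lambda)\ge n_2(\lambda)\ge\cdots$ be the sizes of the Jordan blocks of $P|_{\cV}$ at $\lambda$, padded with zeros. At most $d$ of them are nonzero.

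\begin{theorem}[Asymptotic rank collapse rates on a fixed graph]\label{thm:fixed}
Suppose that Assumption~\ref{asp:W} holds. Form a list by writing down $R_j(\alpha\lambda)$ exactly $n_j(\lambda)$ times, for each $\lambda\in\mathrm{spec}(P)$ and $1\le j\le d$. Sort it as $\Gamma_1\ge\dots\ge\Gamma_{\dim\cV}$. Then for every $x(0)$, almost surely,
\[
\lim_{t\to\infty}s_k(\xrs(t))^{1/t}=\Gamma_k,\qquad 1\le k\le\min\{d,\dim\cV\},
\]
and all other singular values are zero. For almost every $x(0)\in\bR^{d\times n}$, the numbers $n_1(\lambda),\dots,n_d(\lambda)$ are the $d$ largest Jordan block sizes of $P$ itself at $\lambda$.
\end{theorem}

Thus, if $P$ has simple spectrum, the lower rates $R_2,\dots,R_d$ never appear, although they are what drives the collapse when there is no graph.

\subsection{Examples}\label{sec:examples}

The proofs for this subsection are in Section~\ref{sec:pf-examples}.

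\subsubsection{Lattices, trees and tori}
We add a loop at each vertex, as in \cite{KW17}. On a $\Delta$-regular graph this gives $P=(\Id+A)/(\Delta+1)$. Inputs are normalized so that $\|x(0)\|_F=1$.

\begin{proposition}\label{prop:examples}
Assumption~\ref{asp:edge} holds in the following cases.
\begin{itemize}
\item[(i)] The lattice $\bZ^p$ with any finitely supported input, and $T=\infty$.
\item[(ii)] The $\Delta$-regular tree, $\Delta\ge3$, with an input supported at one vertex, and $T=\infty$.
\item[(iii)] The torus $(\bZ/N\bZ)^p$ with an input supported at one vertex, $T=N^2$, and the other constants independent of $N$. The same holds with probability at least $1-\varepsilon$ for an input with i.i.d.\ centered Gaussian entries, with $K$ depending on $\varepsilon$.
\end{itemize}
On $\bZ^p$ and on the tree, an input supported at one vertex also satisfies the hypotheses of Theorem~\ref{thm:floor}.
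\end{proposition}

On the torus, the power law takes effect before oversmoothing is visible. The vertex similarity measure of \cite{CLC25} is $\mu(x)=1-\rho_x(\{1\})/\|x\|_F^2$ there. By \eqref{eq:mass} below, $1-\mu(\xrs(t))$ is at most of order $(t/N^2)^{p/2}$ in probability, for Ginibre weights and $t_0\le t\le N^2$.

\subsubsection{Comparison with a network without a graph}
Even on a fixed graph, smoothing can slow the collapse.

\begin{corollary}\label{cor:slower}
Let the weights be i.i.d.\ Ginibre. Let $P=D^{-1}A$ for a finite connected non-bipartite graph, with eigenvalues $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_n|$. Let $2\le k\le\min\{d,n\}$, and suppose that $\lambda_1,\dots,\lambda_{k-1}$ are simple. Then for almost every $x(0)$, almost surely,
\[
\lim_{t\to\infty}r_k(\xrs(t))^{1/t}=\frac{R_1(\alpha\lambda_k)}{R_1(\alpha)} .
\]
With $P$ replaced by $\Id$, the limit is $R_k(\alpha)/R_1(\alpha)$. If $(d-2)(1-\lambda_k^2)<2(k-1)$, the first limit is strictly larger than the second for all sufficiently small $\alpha\tau$.
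\end{corollary}

The last condition always holds for $k>d/2$. For $k=2$, the ratio of the logarithms of the two limits tends to $(d-2)(1-\lambda_2^2)/2$ as $\alpha\tau\to0$. With $d=32$ and the values of $|\lambda_2|$ reported in \cite{CLC25}, this ratio is about $0.11$ on Cora, $0.04$ on CiteSeer and $0.28$ on PubMed.

\subsubsection{Directed paths}
Let $(Pf)_i=(f_i+f_{i-1})/2$ for $1\le i\le n$, with $f_0=0$. This causal average is a single Jordan block. By Theorem~\ref{thm:fixed}, $r_k(\xrs(t))^{1/t}\to1$ for all $k\le\min\{d,n\}$ and almost every input. So there is no exponential rank collapse, even though the graph is finite.

\section{Proofs}\label{sec:proofs}

From now on $x(t)$ means $\xrs(t)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Preliminaries on random matrix products}

We start with a small-ball estimate. For a polynomial $q$, let $\|q\|$ be the maximum of $|q|$ when all variables lie in $[-1,1]$.

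\begin{lemma}\label{lem:smallball}
Under Assumption~\ref{asp:W}, for all $m,a\ge1$ there are $C,c>0$ with the following property. Every nonzero complex polynomial $q$ of degree at most $a$ in the entries of $W^{(0)},\dots,W^{(m-1)}$ satisfies $\bP(|q|\le\delta\|q\|)\le C\delta^c$ for all $\delta>0$.
\end{lemma}

\begin{proof}
After multiplying by a phase and taking the real part, we may assume that $q$ is real. Let $N=md^2$. The Brudnyi--Ganzburg inequality \cite{BG73} states that
\[
\sup_Q|q|\le(4N|Q|/|E|)^a\sup_E|q|
\]
for every convex body $Q\subset\bR^N$ and every measurable $E\subseteq Q$ of positive volume. Take $Q=[-B,B]^N$ with $B\ge1$, and $E=\{w\in Q:|q(w)|\le\delta\|q\|\}$. Then $|E|\le4N(2B)^N\delta^{1/a}$. So the probability is at most $CB^N\delta^{1/a}+CB^{-p_0}$. For $\delta\le1$, choose $B=\delta^{-1/(2Na)}$.
\end{proof}

We use three classical results.

\begin{theorem}\label{thm:classical}
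Let $B_t=A_{t-1}\cdots A_0$, where the $A_i$ are i.i.d.\ invertible real or complex matrices with $\bE\log^+\|A_0^{\pm1}\|<\infty$.
\begin{itemize}
\item[(i)] \textup{(Oseledets; \cite[Theorem 3.4.1 and Remark 3.4.10]{Arn98}.)} Almost surely the Lyapunov exponents $\nu_j=\lim t^{-1}\log s_j(B_t)$ exist, and they are finite constants. Almost surely $\chi(v)=\lim t^{-1}\log\|B_tv\|$ exists for every $v$. For each real $\nu$, the \emph{slow space} $S(\nu)=\{v:\chi(v)\le\nu\}$ is a measurable random subspace of codimension $\#\{j:\nu_j>\nu\}$.
\item[(ii)] \textup{(Furstenberg--Kifer \cite{FK83}; see \cite[Corollary 3.8]{AG17}.)} If $A_0$ is block triangular in a fixed basis, then its Lyapunov exponents, with multiplicity, are those of the diagonal blocks taken together.
\item[(iii)] \textup{(Gol'dsheid--Margulis \cite{GM89}.)} If $A_0$ is real and the support of its law is Zariski dense in the general linear group, then the $\nu_j$ are distinct.
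\end{itemize}
\end{theorem}

\begin{proof}[Proof of Propositions~\ref{prop:R} and~\ref{prop:nrs}]
Let $A_0$ be $W^{(0)}$ or $\Id+\beta W^{(0)}$. Its determinant is a nonzero polynomial in $W^{(0)}$, and $\|A_0^{-1}\|\le\|A_0\|^{d-1}/|\det A_0|$. By Lemma~\ref{lem:smallball}, Theorem~\ref{thm:classical} applies. A law with a density has Zariski dense support. This proves Proposition~\ref{prop:R}, and shows that $\nu_1>\nu_2$ for $B_t=W^{(t-1)}\cdots W^{(0)}$.

We have $\xnrs(t)=B_tx(0)(P^\top)^t$. Let $u_t$ be a top unit left singular vector of the deterministic matrix $x(0)(P^\top)^t$. Then $r_2(\xnrs(t))\le s_2(B_t)/\|B_tu_t\|$. Write $B_t=B_t'W^{(0)}$, and let $v_t$ be a top unit right singular vector of $B'_t$, which is independent of $W^{(0)}$. Then
\[
\|B_tu_t\|\ge\|B_t'\|\,|\langle v_t,W^{(0)}u_t\rangle| .
\]
By Lemma~\ref{lem:smallball} and the Borel--Cantelli lemma, the last factor eventually exceeds $e^{-\sqrt t}$. So we may take $\kappa_0=e^{\nu_2-\nu_1}$.
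\end{proof}

The next lemma is the standard description of a product restricted to a subspace.

\begin{lemma}\label{lem:restrict}
In the setting of Theorem~\ref{thm:classical}, let $Y$ be an injective matrix with range $U$. Almost surely the limits $\lim t^{-1}\log s_k(B_tY)$, $k\le\dim U$, exist. The number of them that exceed $\nu$ is the dimension of the image of $U$ in the quotient by $S(\nu)$.
\end{lemma}

\begin{proof}
Choose a basis $(v_i)$ of the whole space that contains a basis of $U$ and a basis of each slow space. Then $\sum_i\chi(v_i)=\sum_j\nu_j=\lim t^{-1}\log|\det B_t|$. So the matrix with columns $B_tv_i/\|B_tv_i\|$ has bounded norm and a determinant of modulus $e^{o(t)}$. All its singular values are therefore $e^{o(t)}$. It follows that the singular values of $B_tY$ agree, up to factors $e^{o(t)}$, with the sorted numbers $\|B_tv_i\|$, $v_i\in U$.
\end{proof}

We also need the derivatives of $\Phi_t$ in $\lambda$. Let $\cR_N=\bC[\zeta]/(\zeta^N)$. Multiplication by $\Phi_t(\lambda+\zeta)$ is a product of i.i.d.\ linear maps on $\cR_N^d\cong\bC^{Nd}$.

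\begin{lemma}\label{lem:jets}
Suppose that Assumption~\ref{asp:W} holds. Fix $\lambda\in\bC$, $N\ge1$ and $\nu\in\bR$, and let $i=\#\{j:\log R_j(\alpha\lambda)>\nu\}$. Let $S\subseteq\bC^d$ and $\cS\subseteq\cR_N^d$ be the slow spaces at level $\nu$ of $\Phi_t(\lambda)$ and $\Phi_t(\lambda+\zeta)$. Almost surely, $\cS$ is an $\cR_N$-submodule, and the following holds. Whenever $v_1,\dots,v_i\in\cR_N^d$ have constant terms that are linearly independent modulo $S$, the map
\[
\cR_N^i\to\cR_N^d/\cS,\qquad(c_1,\dots,c_i)\mapsto c_1v_1+\dots+c_iv_i,
\]
is an isomorphism. For real $\lambda$, the same is true with real coefficients.
\end{lemma}

\begin{proof}
Each factor of $\Phi_t(\lambda+\zeta)$ is block triangular, with $N$ diagonal blocks equal to $\Id+\alpha\lambda W$, and it inherits the integrability conditions. By Theorem~\ref{thm:classical}(i) and (ii), $\cS$ has codimension $Ni$. It is a submodule because multiplication by $\zeta$ commutes with $\Phi_t(\lambda+\zeta)$.

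If $v=\zeta^av'+O(\zeta^{a+1})$ with $v'\in\bC^d$, then the coefficient of $\zeta^a$ in $\Phi_t(\lambda+\zeta)v$ is $\Phi_t(\lambda)v'$. So the lowest nonzero coefficient of any element of $\cS$ lies in $S$. For $(c_j)\ne0$, the lowest nonzero coefficient of $\sum_j c_jv_j$ is a nontrivial combination of the constant terms of the $v_j$, which is not in $S$. Hence the map is injective. Both spaces have dimension $Ni$, so it is bijective.
\end{proof}

\subsection{Preliminaries on Krylov matrices}

Let $\cK_m(x)$ be the matrix with $(m+1)d$ rows obtained by stacking $x,xP^\top,\dots,x(P^\top)^m$.

\begin{proposition}\label{prop:krylov}
Suppose that Assumption~\ref{asp:W} holds, and let $m\ge1$. There are $C,c>0$, depending only on $m,\alpha,\bP_W$, such that for all $P$, $x(0)$ and $\delta\in(0,1)$, with probability at least $1-C\delta^c$,
\[
\delta\,s_k(\cK_m(x(0)))\le s_k(x(m))\le\delta^{-1}s_k(\cK_m(x(0))),\qquad k=1,\dots,d .
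\]
\end{proposition}

\begin{proof}
Expand $\Phi_m(z)=\Id+E_1z+\dots+E_mz^m$, and set $E=(\Id,E_1,\dots,E_m)$ and $\cK=\cK_m(x(0))$. Then $x(m)=E\cK$, so $s_k(x(m))\le\|E\|s_k(\cK)$.

Let the $d$ orthonormal columns of $U$ be leading eigenvectors of $\cK\cK^\top$. With $\Sigma=\mathrm{diag}(s_1(\cK),\dots,s_d(\cK))$, we have $\cK\cK^\top\succeq U\Sigma^2U^\top$. Hence
\[
s_k(x(m))\ge s_k(EU\Sigma)\ge s_d(EU)\,s_k(\cK)\ge\frac{|\det(EU)|}{\|E\|^{d-1}}\,s_k(\cK).
\]

We claim that $q_U=\det(EU)$ is a nonzero polynomial in the weights, for every $U$ with orthonormal columns. The polynomial $F\mapsto\det(FU)$ on $\bR^{d\times(m+1)d}$ does not vanish at $F=U^\top$. So it is nonzero at some $F$ whose first $d\times d$ block $F_0$ is invertible, and hence at $F_0^{-1}F$. Thus $\det(EU)$ is a nonzero polynomial in $(E_1,\dots,E_m)$. It remains to show that the map from the weights to $(E_1,\dots,E_m)$ covers an open set. At $W^{(i)}=w_i\Id$, with distinct nonzero reals $w_i$, its differential sends $(H_0,\dots,H_{m-1})$ to the coefficients of
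\[
\alpha z\sum_iH_i\prod_{l\ne i}(1+\alpha zw_l).
\]
Evaluating at $z=-1/(\alpha w_i)$ shows that the differential is injective, and so bijective. The inverse function theorem proves the claim.

By compactness, $\min_U\|q_U\|>0$. Lemma~\ref{lem:smallball} then gives $\bP(|q_U|<\delta^{1/2})\le C\delta^c$, uniformly in $U$. Also $\|E\|\le C\prod_i(1+\|W^{(i)}\|)$ has a finite $p_0$-th moment, so $\bP(\|E\|>\delta^{-1/(2d)})\le C\delta^c$. Outside these two events, both inequalities hold.
\end{proof}

Consequently, a few layers convert spread in frequency into rank.

\begin{lemma}\label{lem:spread}
Let $P$ be symmetric with $\|P\|\le1$, and let $x\neq0$. Suppose that $\rho_x(I_i)\ge w\|x\|_F^2$ for $d^2$ intervals $I_i\subseteq[-1,1]$ at mutual distance at least $\delta$. Let $x'$ be the result of applying $d-1$ layers of \eqref{eq:rs} to $x$, under Assumption~\ref{asp:W}. Then with probability at least $1-\varepsilon$,
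\[
r_k(x')\ge c\sqrt w\,\delta^{k-1},\qquad k=1,\dots,d,
\]
where $c>0$ depends only on $\varepsilon,\alpha,\bP_W$.
\end{lemma}

\begin{proof}
Each interval receives mass at least $w\|x\|_F^2/d$ from the spectral measure of some row of $x$. By the pigeonhole principle, one row $f$ does this for $d$ of the intervals. Fix $k$ of those intervals.

Let $q$ be a real polynomial of degree less than $k$ whose coefficient vector has unit norm. For any points $z_1,\dots,z_k$, one in each interval, Lagrange interpolation gives $1\le k(2/\delta)^{k-1}\max_i|q(z_i)|$. So $|q|\ge(\delta/2)^{k-1}/k$ throughout one of the intervals. Hence $\|q(P)f\|\ge c\sqrt w\,\delta^{k-1}\|x\|_F$.

Since $f,Pf,\dots,P^{k-1}f$ are rows of $\cK_{d-1}(x)$, the same lower bound holds for $s_k(\cK_{d-1}(x))$. Moreover $s_1(\cK_{d-1}(x))\le\sqrt d\,\|x\|_F$. Now apply Proposition~\ref{prop:krylov}.
\end{proof}

Under Assumption~\ref{asp:P}, write $dM=\Sigma(\lambda)\,d\rho$, where $\Sigma(\lambda)$ is real, positive semidefinite and of trace one. The spectral theorem gives
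\begin{equation}\label{eq:spectral}
dM_{x(t)}=\Phi_t(\lambda)\Sigma(\lambda)\Phi_t(\lambda)^\top d\rho(\lambda).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:power}}

In this subsection the weights are Ginibre. Replacing $\tau$ by $\alpha\tau$, we take $\alpha=1$. We write $A(z)=\Id+zW$ for a generic factor.

For families of random variables, $X\lesssim Y$ means the following: for each $\varepsilon>0$ there is $C$, depending only on $\varepsilon$ and the parameters listed in the theorem, such that $\bP(X\le CY)\ge1-\varepsilon$. Finitely many such relations can be combined by a union bound.

\subsubsection{Comparison of two frequencies}

\begin{lemma}\label{lem:compare}
There is $C_0\ge1$, depending only on $d$ and $\tau$, such that for all $b\in\bR$, $h\ge0$, $t\ge0$ and unit vectors $u\in\bR^d$,
\[
\bE\left(\frac{\max_{z\in\bC,\ |z-b|\le h}\|\Phi_t(z)\|}{\|\Phi_t(b)u\|}\right)^{1/2}\le C_0e^{C_0th}.
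\]
\end{lemma}

\begin{proof}
\emph{Step 1: a conserved quantity.} For real vectors $v$ and $u\ne0$, set
\[
|v|_u=\frac{\|v\|+\mathrm{dist}(v,\bR u)}{\|u\|}.
\]
This is a norm in $v$, and it lies between $\|v\|/\|u\|$ and $2\|v\|/\|u\|$. If $\xi$ is uniform on the unit sphere, then
\begin{equation}\label{eq:cauchy}
\bE\left|\frac{\langle\xi,v\rangle}{\langle\xi,u\rangle}\right|^{1/2}=|v|_u^{1/2}.
\end{equation}
To see this, take $\|u\|=1$. The ratio is a Cauchy variable with location $a=\langle u,v\rangle$ and scale $a'=\mathrm{dist}(v,\bR u)$. So the left side is the Poisson extension of $|s|^{1/2}$ to the upper half-plane, evaluated at $a+\mathrm ia'$. That extension is $\sqrt2\re\sqrt{a'-\mathrm ia}=(\sqrt{a^2+a'^2}+a')^{1/2}$, as claimed.

Let $A=A(b)$ be independent of $\xi$. Its law is invariant under orthogonal conjugation, so the direction of $A^\top\xi$ is again uniform. Applying \eqref{eq:cauchy} twice gives
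\begin{equation}\label{eq:conserved}
\bE\,|Av|_{Au}^{1/2}=\bE\left|\frac{\langle A^\top\xi,v\rangle}{\langle A^\top\xi,u\rangle}\right|^{1/2}=|v|_u^{1/2}.
\end{equation}

\emph{Step 2: one layer.} For a unit vector $v$, the law of $Av$ is $\mathcal N(v,b^2\tau^2\Id)$. Its density on the ball of radius $1/2$ about the origin is bounded uniformly in $b$. Since $d>3/2$, it follows that
\begin{equation}\label{eq:negative}
\bE\|Av\|^{-3/2}\le C\|v\|^{-3/2}\qquad\text{for all real }v\ne0 .
\end{equation}
For nonzero $w\in\bC^d$, put $v_\phi=\re(e^{\mathrm i\phi}w)$ and
\[
H(w,u)=\int_0^{2\pi}|v_\phi|_u^{1/2}\,d\phi .
\]
Looking at the largest coordinate of $w$, we find $\phi_0$ such that
\[
d^{-1/2}\|w\|\,|\cos(\phi-\phi_0)|\le\|v_\phi\|\le\|w\| .
\]
Hence $H(w,u)$ is comparable to $(\|w\|/\|u\|)^{1/2}$, and $\int_0^{2\pi}\|v_\phi\|^{-1/2}d\phi\le C\|w\|^{-1/2}$.

The vector $\re(e^{\mathrm i\phi}A(z)w)$ differs from $Av_\phi$ by at most $|z-b|\,\|W\|\,\|w\|$ in Euclidean norm. The triangle inequality and the bound $\sqrt{a+a'}\le\sqrt a+a'/(2\sqrt a)$ give
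\[
\big|\re(e^{\mathrm i\phi}A(z)w)\big|_{Au}^{1/2}\le|Av_\phi|_{Au}^{1/2}+\frac{|z-b|\,\|W\|\,\|w\|}{\|Au\|^{1/2}\|Av_\phi\|^{1/2}} .
\]
By H\"older's inequality with exponents $(3,3,3)$ and \eqref{eq:negative}, the last term has expectation at most $C|z-b|\,\|w\|\,\|u\|^{-1/2}\|v_\phi\|^{-1/2}$. Using \eqref{eq:conserved} and integrating in $\phi$, we obtain
\[
\bE\,H(A(z)w,A(b)u)\le(1+C|z-b|)\,H(w,u).
\]

\emph{Step 3: iteration.} Apply the last inequality conditionally at each layer, and sum over the standard basis vectors $w$. For a unit vector $u$ this yields
\[
\bE\big(\|\Phi_t(z)\|/\|\Phi_t(b)u\|\big)^{1/2}\le Ce^{Ct|z-b|}.
\]
The function $z\mapsto\|\Phi_t(z)\|^{1/2}$ is nonnegative and subharmonic. So its maximum on $|z-b|\le h$ is at most three times its average on $|z-b|=2h$. The lemma follows.
\end{proof}

\subsubsection{Concentration at the spectral edge}

For real $b$, the law of $\|A(b)u\|$ is the same for all unit vectors $u$. Put $L(b)=\bE\log\|A(b)u\|$. As in \cite{CN84}, $\log\|\Phi_t(b)u\|$ is then a sum of $t$ i.i.d.\ variables with mean $L(b)$. In particular, $L(b)=\log R_1(b)$.

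The function $L$ is even and continuous. Its value at $b$ is the heat flow of $\log\|\cdot\|$ at the point $u$ and time $b^2\tau^2$. For $d\ge2$ the Laplacian of $\log\|\cdot\|$ is a nonzero positive measure, so $L'$ is continuous and strictly positive on $(0,\infty)$. Hence there is $c_1>0$ with
\begin{equation}\label{eq:slope}
L(\lambda_*)-L(b)\ge c_1(\lambda_*-b),\qquad b\in\cI .
\end{equation}

\begin{lemma}\label{lem:envelope}
There is $c_2>0$ such that, uniformly in $t\ge1$ and in unit vectors $u\in\bR^d$,
\[
\max_{\lambda\in\cI}\,e^{c_2t(\lambda_*-\lambda)}\|\Phi_t(\lambda)\|\lesssim\|\Phi_t(\lambda_*)u\| .
\]
\end{lemma}

\begin{proof}
Set $C_1=2\log C_0+2C_0$, $\Lambda=(C_1+1)/c_1$ and $\kappa=1/(\Lambda+2)$. Fix $b\in\cI$ with $h=\lambda_*-b>0$. Let $\ell=\lceil\Lambda/h\rceil$ and $J=[b-1/\ell,b+1/\ell]$. Since $h\le2$, we have $\Lambda\le\ell h\le1/\kappa$. Consider
\[
X=\log\max_{\lambda\in J}\|\Phi_\ell(\lambda)\|-\log\|\Phi_\ell(\lambda_*)u\| .
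\]
By Lemma~\ref{lem:compare}, with center $b$ and radius $1/\ell$, and by Jensen's inequality, the first term has mean at most $\ell L(b)+C_1$. So \eqref{eq:slope} gives $\bE X\le C_1-c_1\Lambda=-1$.

The same lemma with center $\lambda_*$ and radius $h+1/\ell$ gives $\bE e^{X/2}\le C$. Since $e^{-X}\le\|\Phi_\ell(\lambda_*)\|/\|\Phi_\ell(b)u\|$, the lemma with center $b$ and radius $h$ gives $\bE e^{-X/2}\le C$. By Taylor's formula there is $\theta\in(0,1/4]$, independent of $b$ and $u$, with
\[
\bE e^{\theta X}\le1-\theta+C\theta^2\le e^{-\theta/2}.
\]

Cut the $t$ layers into $\lfloor t/\ell\rfloor$ blocks of length $\ell$ and one shorter block. The norm $\|\Phi_t(\lambda)\|$ is at most the product of the block norms. The norm $\|\Phi_t(\lambda_*)u\|$ equals the product of the factors by which each block stretches a unit vector determined by the earlier blocks. We condition on the blocks in turn, and bound the short one by Lemma~\ref{lem:compare}. This gives
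\begin{equation}\label{eq:blocks}
\bE\left(\frac{\max_{\lambda\in J}\|\Phi_t(\lambda)\|}{\|\Phi_t(\lambda_*)u\|}\right)^\theta\le Ce^{-\theta\lfloor t/\ell\rfloor/2}\le Ce^{-\theta\kappa th/2}.
\end{equation}

The interval $J$ contains $[\lambda_*-(1+\kappa)h,\lambda_*-h]$. For $h=(1+\kappa)^i/t$, $i\ge0$, with $\lambda_*-h\in\cI$, these pieces cover $\cI\setminus(\lambda_*-1/t,\lambda_*]$. Take $c_2=\kappa/8$. Using \eqref{eq:blocks} on the pieces and Lemma~\ref{lem:compare} on the rest, we get
\[
\bE\left(\max_{\lambda\in\cI}\frac{e^{c_2t(\lambda_*-\lambda)}\|\Phi_t(\lambda)\|}{\|\Phi_t(\lambda_*)u\|}\right)^\theta\le C+C\sum_{i\ge0}e^{-\theta\kappa(1+\kappa)^i/4}\le C .
\]
Markov's inequality finishes the proof.
\end{proof}

\subsubsection{The lower bound}

Let $t\le T$. Splitting $\cI$ into intervals of length $1/t$ and using Assumption~\ref{asp:edge}, we find for each $j\ge0$ that
\begin{equation}\label{eq:laplace}
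\int(\lambda_*-\lambda)^je^{-c_2t(\lambda_*-\lambda)}\,d\rho(\lambda)\le C_j\,t^{-j-\gamma}.
\end{equation}
Choose $B\ge2$ with $B^\gamma\ge2K^2$, and suppose that $t\ge B^{2d^2}$. The intervals
\[
I_i=\{\lambda:B^{2i-1}/t<\lambda_*-\lambda\le B^{2i}/t\},\qquad i=1,\dots,d^2,
\]
lie in $[-1,1]$ and are at mutual distance at least $1/t$. By Assumption~\ref{asp:edge}, $\rho(I_i)\ge t^{-\gamma}$. We claim that for each integer $t'\in[t/2,t]$ and each $i$,
\begin{equation}\label{eq:mass}
\|x(t')\|_F^2\lesssim\|\Phi_{t'}(\lambda_*)\|^2\,t^{-\gamma}\lesssim\rho_{x(t')}(I_i).
\end{equation}

The first relation follows from \eqref{eq:spectral}, Lemma~\ref{lem:envelope} and \eqref{eq:laplace}. For the second, let $\psi(\lambda)=\tr(\Phi_{t'}(\lambda)\Sigma(\lambda)\Phi_{t'}(\lambda)^\top)$ be the density of $\rho_{x(t')}$ with respect to $\rho$. If $u_\lambda$ is a top unit eigenvector of $\Sigma(\lambda)$, then $\psi(\lambda)\ge\|\Phi_{t'}(\lambda)u_\lambda\|^2/d$. So Lemma~\ref{lem:compare}, with center $\lambda$, gives
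\[
\bE\big(\|\Phi_{t'}(\lambda_*)\|^2/\psi(\lambda)\big)^{1/4}\le C,\qquad\lambda\in I_i .
\]
Average this over $I_i$ with respect to $\rho$. By the convexity of $\psi\mapsto\psi^{-1/4}$,
\[
\bE\left(\frac{\|\Phi_{t'}(\lambda_*)\|^2\,\rho(I_i)}{\rho_{x(t')}(I_i)}\right)^{1/4}\le C ,
\]
which proves \eqref{eq:mass}.

Take $t'=t-d+1$. By \eqref{eq:mass}, with probability at least $1-\varepsilon/4$, each $I_i$ carries at least a fixed fraction $w>0$ of the mass of $\rho_{x(t')}$. Condition on $x(t')$ and apply Lemma~\ref{lem:spread} with $\delta=1/t$. With probability at least $1-\varepsilon/2$, we obtain $r_k(x(t))\ge c\,t^{-(k-1)}$ for all $k\le d$.

\subsubsection{The upper bound}

Fix $2\le k\le d$. We first show that, near $\lambda_*$, the range of a long product stays close to one subspace of dimension $k-1$.

\begin{lemma}\label{lem:last}
There is $c_3>0$ such that, uniformly in $m\ge1$,
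\[
\min_\Pi\ \max_{0\le h\le1/(2m)}\ \frac{\|\Pi\,\Phi_m(\lambda_*-h)\|}{e^{-c_3m}+h^{k-1}+(mh)^k}\lesssim\|\Phi_m(\lambda_*)\| ,
\]
where $\Pi$ ranges over the orthogonal projections of rank $d-k+1$.
\end{lemma}

\begin{proof}
The matrix polynomials $\Phi_m$ and $\Phi_m^\top$ have the same law. So it suffices to prove the bound with $\Phi_m(\lambda_*-h)\Pi$ in the numerator.

By Proposition~\ref{prop:R}, we can choose $\nu$ strictly between $\log R_2(\lambda_*)$ and $\log R_1(\lambda_*)$. Apply the real version of Lemma~\ref{lem:jets} with $\lambda=\lambda_*$, $N=k$ and $i=1$. Pick a unit vector $v_1\notin S$. Then every $v\in\bR^d$ has a unique decomposition
\[
v=\tilde v+c_v\,v_1,\qquad\tilde v\in\cS,\quad c_v\in\cR_k,
\]
which is linear in $v$. The subspace $F=\{v:c_v\in\bR\zeta^{k-1}\}$ has codimension at most $k-1$. For $v\in F$,
\[
\Phi_m(\lambda_*+\zeta)v=\Phi_m(\lambda_*+\zeta)\tilde v+c_v\,\Phi_m(\lambda_*)v_1\pmod{\zeta^k}.
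\]
Let $c_3=(\log R_1(\lambda_*)-\nu)/2$. Since $\tilde v$ lies in the slow space, there is an almost surely finite random variable $Z$, not depending on $m$, with the following property. For every unit vector $v\in F$, the Taylor coefficients of $\Phi_m(\lambda_*+\zeta)v$ of order less than $k-1$ have norm at most $Ze^{-c_3m}\|\Phi_m(\lambda_*)\|$, and the coefficient of order $k-1$ has norm at most $Z\|\Phi_m(\lambda_*)\|$.

By Cauchy's estimates, for $h\le1/(2m)$ the terms of order at least $k$ contribute at most
\[
2(mh)^k\max_{|z-\lambda_*|\le1/m}\|\Phi_m(z)\| .
\]
By Lemma~\ref{lem:compare}, this maximum is $\lesssim\|\Phi_m(\lambda_*)\|$. Taking $\Pi$ with range inside $F$ proves the lemma.
\end{proof}

Let $m=\lceil\log^2t\rceil$, and write $\Phi_t=\Psi\,\Phi_{t-m}$, where $\Psi$ is the product of the last $m$ layers. Let $\Pi$ be the projection that Lemma~\ref{lem:last} provides for $\Psi$. Fix a unit vector $u$. Lemma~\ref{lem:compare} with radius $0$, applied conditionally on $\Phi_{t-m}$, gives
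\begin{equation}\label{eq:glue}
\|\Psi(\lambda_*)\|\,\|\Phi_{t-m}(\lambda_*)u\|\lesssim\|\Phi_t(\lambda_*)u\|\le\|\Phi_t(\lambda_*)\| .
\end{equation}
We claim that for large $t$, with one implied constant for all $\lambda=\lambda_*-h\in\cI$,
\begin{equation}\label{eq:projected}
\|\Pi\,\Phi_t(\lambda)\|\lesssim\|\Phi_t(\lambda_*)\|\,\big(t^{-(k-1)}+h^{k-1}\big)\,e^{-c_2th/2}.
\end{equation}

Suppose first that $h\le t^{-1/2}$. For large $t$ we have $t-m\ge t/2$, $h\le1/(2m)$, $m^kh\le1$ and $e^{-c_3m}\le t^{-(k-1)}$. So \eqref{eq:projected} follows from Lemma~\ref{lem:last} for $\Psi$, Lemma~\ref{lem:envelope} for $\Phi_{t-m}$, and \eqref{eq:glue}. If $h>t^{-1/2}$, then $e^{-c_2th/2}\le t^{-(k-1)}$ for large $t$, and \eqref{eq:projected} follows from Lemma~\ref{lem:envelope} for $\Phi_t$.

The matrix $(\Id-\Pi)x(t)$ has rank at most $k-1$. By \eqref{eq:spectral}, \eqref{eq:projected} and \eqref{eq:laplace},
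\[
s_k(x(t))^2\le\|\Pi x(t)\|_F^2\le\int\|\Pi\,\Phi_t(\lambda)\|^2d\rho(\lambda)\lesssim\|\Phi_t(\lambda_*)\|^2\,t^{-2(k-1)-\gamma}.
\]
By \eqref{eq:mass} with $t'=t$, we also have $\|\Phi_t(\lambda_*)\|^2t^{-\gamma}\lesssim\|x(t)\|_F^2\le d\,s_1(x(t))^2$. Hence $r_k(x(t))\lesssim t^{-(k-1)}$. This completes the proof of Theorem~\ref{thm:power}. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}

Let $t'=t-d+1$ and $Q(\lambda)=\Phi_{t'}(\lambda)\Pi_0$. This matrix polynomial has degree at most $t$, and it is nonzero because $Q(0)=\Pi_0$. Since $x(0)=\Pi_0x(0)$, we may replace $\Phi_{t'}$ by $Q$ in \eqref{eq:spectral}. Let $a=\max_{\cI}\|Q\|_F>0$ be attained at $\lambda_0$. Then $\|x(t')\|_F\le a$.

Markov's inequality for the derivative of a polynomial, applied to each linear functional of $Q$, gives $\|Q'\|_F\le2t^2a/|\cI|$ on $\cI$. Let $J_0\subseteq\cI$ be an interval of length $|\cI|/(4\sqrt Kt^2)$ that contains $\lambda_0$. On $J_0$ we have $\|Q(\lambda)-Q(\lambda_0)\|_F\le a/(2\sqrt K)$. For an interval $J\subseteq J_0$, the triangle inequality and \eqref{eq:nogap} give
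\[
\rho_{x(t')}(J)^{1/2}\ge\big(\tr Q(\lambda_0)M(J)Q(\lambda_0)^\top\big)^{1/2}-\frac{a\,\rho(J)^{1/2}}{2\sqrt K}\ge\frac{a\,\rho(J)^{1/2}}{2\sqrt K}\ge\frac{a\,|J|^{\gamma/2}}{2K}.
\]
Divide $J_0$ into $2d^2$ equal intervals and keep every second one. Lemma~\ref{lem:spread} then applies to $x(t')$ with $\delta=c\,t^{-2}$ and $w=c\,t^{-2\gamma}$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

The rows of $x(t)$ stay in $\cV$, so $s_k(x(t))=0$ for $k>\dim\cV$. Apply Proposition~\ref{prop:krylov} conditionally on $x(t)$, with $m=n$ and $\delta=e^{-\sqrt t}$. By the Borel--Cantelli lemma, $s_k(x(t+n))$ and $s_k(\cK_n(x(t)))$ eventually differ by a factor of at most $e^{\sqrt t}$, for every $k\le d$. So it suffices to show that the nonzero singular values of $\cK_n(x(t))$ have growth rates $\Gamma_1,\dots,\Gamma_{\dim\cV}$.

\subsubsection{Block decomposition of the Krylov matrix}

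Choose a Jordan basis $(P-\lambda)^s\varphi_{\lambda,j}$, $0\le s<n_j(\lambda)$, of $\cV$, and expand
\[
x(0)=\sum_{\lambda,j,s}y_{\lambda,j,s}\big((P-\lambda)^s\varphi_{\lambda,j}\big)^\top,\qquad y_{\lambda,j}(\zeta)=\sum_sy_{\lambda,j,s}\,\zeta^s ,
\]
with $y_{\lambda,j,s}\in\bC^d$. Right multiplication by $q(P)^\top$ multiplies $y_{\lambda,j}$ by $q(\lambda+\zeta)$, modulo $\zeta^{n_j(\lambda)}$. So the corresponding polynomials for $x(t)$ are $\Phi_t(\lambda+\zeta)y_{\lambda,j}$, modulo $\zeta^{n_j(\lambda)}$.

Fix an eigenvalue $\lambda$ of $P|_\cV$, with $g$ Jordan blocks. Write $n_j=n_j(\lambda)$, $y_j=y_{\lambda,j}$ and $N=n_1$. The rows of $x(0)$ span $\cV/(P-\lambda)\cV$, which has the classes of the $\varphi_{\lambda,j}$ as a basis. Therefore $y_1(0),\dots,y_g(0)$ are linearly independent, and in particular $g\le d$.

For $0\le a<N$, the Chinese remainder theorem provides a polynomial $q_{\lambda,a}$ of degree less than $n$ with
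\[
q_{\lambda,a}\equiv(z-\lambda)^{N-1-a}\bmod(z-\lambda)^N,\qquad q_{\lambda,a}\equiv0\bmod(z-\lambda')^{n_1(\lambda')}\quad(\lambda'\ne\lambda).
\]
These polynomials, over all $\lambda$ and $a$, can be completed to a basis of the polynomials of degree at most $n$ by multiples of the minimal polynomial of $P|_\cV$. So a fixed invertible row operation turns $\cK_n(x(t))$ into the stack of the matrices $x(t)q_{\lambda,a}(P)^\top$, followed by zero rows. We then write the rows in the Jordan basis. Both changes alter singular values by bounded factors, and the result is block diagonal, with one block for each $\lambda$.

At time $0$, the entry of the $\lambda$-block in block row $a$ and column $(j,s)$ is the coefficient of $\zeta^s$ in $\zeta^{N-1-a}y_j$. This equals the coefficient of $\zeta^a$ in $\zeta^{N-1-s}y_j$. So, viewed in $\cR_N^d$, the columns of the block are
\[
\zeta^by_j,\qquad 1\le j\le g,\quad N-n_j\le b<N .
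\]
Call this block $Y$. Its columns are linearly independent because the $y_j(0)$ are. Its range $U$ is the submodule generated by the elements $\zeta^{N-n_j}y_j$. By the same computation, the block at time $t$ is $\Phi_t(\lambda+\zeta)Y$.

\subsubsection{Growth rates of one block}

Fix a rational $\nu$, and let $i$, $S$ and $\cS$ be as in Lemma~\ref{lem:jets}. Put $i'=\min\{i,g\}$. We claim that $y_1(0),\dots,y_{i'}(0)$ are almost surely linearly independent modulo $S$.

If $\lambda=0$, then either $i=0$ or $S=\{0\}$, and the claim is clear. If $\lambda\ne0$, then $S=(\Id+\alpha\lambda W^{(0)})^{-1}S'$, where $S'$ has codimension $i$ and is independent of $W^{(0)}$. Condition on $S'$, and consider the $i\times i'$ matrix that represents the vectors $(\Id+\alpha\lambda W^{(0)})y_j(0)$ modulo $S'$. For some complex value of $W^{(0)}$ it has rank $i'$. So one of its maximal minors is a nonzero polynomial in $W^{(0)}$, and that minor is almost surely nonzero. This proves the claim.

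By Lemma~\ref{lem:jets}, $y_1,\dots,y_{i'}$ are part of a basis of the free module $\cR_N^d/\cS$. So the elements $\zeta^{N-n_j}y_j$, $j\le i'$, generate a submodule of $\cR_N^d/\cS$ of complex dimension $n_1+\dots+n_{i'}$. If $g>i$, then $y_1,\dots,y_i$ are a full basis. In that case the generators with $j>i$ already lie in this submodule, because $N-n_j\ge N-n_l$ for all $l\le i$.

Thus the image of $U$ has dimension $\sum_{j\le i}n_j$. By Lemma~\ref{lem:restrict}, this is the number of growth rates of the block that exceed $e^\nu$. Since this holds for every rational $\nu$, the block has the rates $R_j(\alpha\lambda)$, each repeated $n_j$ times. Taking all blocks together gives the list $(\Gamma_k)$.

\subsubsection{Almost every input}

Now expand $x(0)$ in a Jordan basis of $P$ on all of $\bC^n$. Let $n_1\ge\dots\ge n_g$ be the block sizes of $P$ at $\lambda$, let $N=n_1$, and let $g'=\min\{g,d\}$. Outside the zero set of a nonzero polynomial in $x(0)$, the vectors $y_1(0),\dots,y_{g'}(0)$ are linearly independent. Then $y_1,\dots,y_{g'}$ are part of a basis of $\cR_N^d$.

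The generalized $\lambda$-eigenspace of $P|_\cV$ is the image of the map
\[
\cR_N^d\ni c\mapsto(c^\top y_j\bmod\zeta^{n_j})_{j\le g},
\]
with $P-\lambda$ acting as $\zeta$. The first $g'$ components can be prescribed freely. If $g>d$, they determine the others, because each $y_j$ with $j>d$ is a combination of $y_1,\dots,y_d$ and has $n_j\le n_d$. So the image is isomorphic to $\bigoplus_{j\le g'}\cR_{n_j}$, which proves the last assertion. \qed

\subsection{Proofs for Section~\ref{sec:examples}}\label{sec:pf-examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(i) In Fourier variables $\omega\in[-\pi,\pi]^p$, the operator $P$ is multiplication by
\[
\lambda(\omega)=\frac{1+2\sum_{l}\cos\omega_l}{2p+1}\ge-1+\frac{2}{2p+1},
\]
and $1-\lambda(\omega)$ is comparable to $\|\omega\|^2$. The measure $\rho$ is the image under $\lambda$ of $\|\widehat{x(0)}(\omega)\|^2\,d\omega/(2\pi)^p$. This density is a nonzero, nonnegative trigonometric polynomial. So its lowest homogeneous Taylor term at $0$ is nonnegative and has some even degree $2j$. Its integral over a small ball of radius $r$ is then comparable to $r^{p+2j}$. Hence the assumption holds with $\lambda_*=1$ and $\gamma=p/2+j$.

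(ii) By Kesten's formula \cite{Kes59}, $\rho$ is supported between the points $(1\pm2\sqrt{\Delta-1})/(\Delta+1)$. Its density is comparable to the square root of the distance to the nearer endpoint. So the assumption holds with $\gamma=3/2$ and $\eta=2/(\Delta+1)$.

(iii) For an input at one vertex, $\rho$ is the uniform measure on the $n=N^p$ eigenvalues $\lambda(\omega)$, $\omega\in(2\pi/N)\bZ^p\cap(-\pi,\pi]^p$. The number $j(h)$ of them in $[1-h,1]$ is comparable to $N^ph^{p/2}$ for $N^{-2}\le h\le1$. So $\gamma=p/2$ works. For a Gaussian input, $\rho([1-h,1])=Z_{j(h)}/Z_n$, where $Z_j$ is the $j$-th partial sum of an i.i.d.\ sequence of $\chi^2_d$ variables. By the strong law of large numbers, $0<\inf_jZ_j/j\le\sup_jZ_j/j<\infty$ almost surely, which gives the claim.

Finally, an input at one vertex has $M=\Pi_0\,\rho$. For intervals $J$ in the spectrum, we have $\rho(J)\ge c|J|^{3/2}$ on the tree. On $\bZ^p$ we have $\rho(J)\ge c|J|^p$, because $\lambda(\omega)$ is Lipschitz.
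\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slower}]
We showed before \eqref{eq:slope} that $R_1$ is even on $\bR$ and increasing on $[0,\infty)$. The simple eigenvalues $\lambda_1,\dots,\lambda_{k-1}$ contribute only $R_1(\alpha\lambda_1),\dots,R_1(\alpha\lambda_{k-1})$ to the list in Theorem~\ref{thm:fixed}. The largest remaining entry is $R_1(\alpha\lambda_k)$. For $P=\Id$, the list is $R_1(\alpha),\dots,R_{\min\{d,n\}}(\alpha)$. This gives both limits.

By \cite[Theorem 2]{BQ23}, $\log R_j(\beta)=\tfrac12(d-2j)\beta^2\tau^2+o(\beta^2\tau^2)$ as the real number $\beta\tau$ tends to $0$. Therefore
\[
\log R_1(\alpha\lambda_k)-\log R_k(\alpha)=\tfrac12\big(2(k-1)-(d-2)(1-\lambda_k^2)\big)\alpha^2\tau^2+o(\alpha^2\tau^2).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how fast each singular value of the feature matrix decays in a linear residual GNN with random weights. On a fixed graph, the rates are Lyapunov exponents, selected by the Jordan structure of the aggregation matrix. On a large graph with a regular spectral edge and Gaussian weights, the decay is $t^{-(k-1)}$. Neither the residual connection nor the message passing achieves this alone.

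The analysis has several limitations. It covers linear dynamics with a fixed aggregation matrix. The constants in Theorem~\ref{thm:power} depend on the width and the step size in a way that we have not quantified, and we have run no experiments, so we make no claim about the depth at which the power law sets in. The sharp exponent uses rotation invariance through \eqref{eq:conserved}. For other weight distributions on large graphs we prove only the weaker bound of Theorem~\ref{thm:floor}. Finally, we show that $\log(t^{k-1}r_k(x(t)))$ is tight, and we leave open whether it converges in distribution.

\end{document}
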